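\documentclass[reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Eigenvalues and the self-commutator]{On eigenvalues of matrices with a given self-commutator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A18, 15A42, 15A60.}

\keywords{Eigenvalue, Self-commutator, Geometric multiplicity, Departure from normality}

\begin{abstract}
We show that the eigenvalues of a complex matrix $A$ can be moved to arbitrary positions without changing $AA^*-A^*A$, by a perturbation whose Frobenius norm is at most the $\ell^2$ length of the move. This leads to lower bounds for the sum of the squared moduli of the eigenvalues which take geometric multiplicities into account. In particular, we find the best constant in Henrici's inequality on every similarity class, for every unitarily invariant norm of the self-commutator.
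\end{abstract}

\maketitle

\section{Introduction}

Much can be said about the location of the eigenvalues of a matrix from its trace, its norm and its self-commutator \cite{Hen,KVW,WS}. Chen \cite{Chen} used these data to bound from above the distance between a multiple eigenvalue and the mean of the spectrum. His proof rests on the fact that subtracting a scalar matrix shifts all eigenvalues by the same amount and leaves the self-commutator unchanged. Can the eigenvalues be shifted by \emph{different} amounts with the self-commutator unchanged, and how large a perturbation does this take? We answer this question, and use the answer to bound the eigenvalues from below.

Let $A$ be an $n\times n$ complex matrix with eigenvalues $\lambda_1,\dots,\lambda_n$. We write $\langle X,Y\rangle=\tr(XY^*)$, $\|X\|^2=\langle X,X\rangle$ and $[X,Y]=XY-YX$. Put
$$C_A=AA^*-A^*A,\qquad \Delta_A=\frac{\|C_A\|^2}{2},\qquad q_A=\|A\|^2-\frac{|\tr A|^2}{n},$$
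and let $\gamma(A)=(\gamma_1\ge\dots\ge\gamma_n)$ be the eigenvalues of $C_A$. The squared departure from normality is
$$\delta_A=\|A\|^2-\sum_{j=1}^n|\lambda_j|^2=q_A-\sum_{j=1}^n\Big|\lambda_j-\frac{\tr A}{n}\Big|^2,$$
so an upper bound for $\delta_A$ is a lower bound for each of these two sums.

Let $d(A)=(d_1\ge\dots\ge d_m)$ be the degrees of the nonconstant invariant factors of $A$. That is, $d_i$ is the sum, over the distinct eigenvalues, of the size of the $i$th largest Jordan block. Thus $m$ is the largest geometric multiplicity and $d_1$ is the degree of the minimal polynomial. If $A$ is diagonalizable, $d_i$ is the number of distinct eigenvalues of multiplicity at least $i$. We write $\prec$ for majorization \cite{MOA}, padding with zeros when necessary.

The \emph{string} of length $k$ is the list $\frac{k-1}2,\frac{k-3}2,\dots,-\frac{k-1}2$. Let $h(d)=(h_1\ge\dots\ge h_n)$ be the union of the strings of lengths $d_1,\dots,d_m$, with repetitions. Finally, $E_k$ is the $k\times k$ matrix with $(j,j+1)$ entry $\sqrt{j(k-j)}$ for $1\le j<k$ and zeros elsewhere.

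\section{Main theorems}

\begin{theorem}\label{t1}
For any $\mu_1,\dots,\mu_n\in\mathbb C$ there is a matrix $B$ with eigenvalues $\mu_1,\dots,\mu_n$ such that
\begin{equation}\label{move}
C_B=C_A,\qquad \|A-B\|^2\le\sum_{j=1}^n|\lambda_j-\mu_j|^2 .
\end{equation}
If $\mu_i=\mu_j$ whenever $\lambda_i=\lambda_j$, then $B$ can be chosen with $d(B)\prec d(A)$.
\end{theorem}

\begin{theorem}\label{t2}
There is a nilpotent matrix $N$ with $d(N)\prec d(A)$ such that
$$C_N=C_A,\qquad \|A-N\|^2\le\sum_{j=1}^n|\lambda_j|^2,\qquad \delta_A\le\|N\|^2\le q_A .$$
\end{theorem}

\begin{theorem}\label{t3}
Let $d=d(A)$ and $h=h(d)$.

{\rm(i)} We have $\delta_A\le\sum_{j=1}^nh_j\gamma_j$. Consequently
\begin{equation}\label{low}
\sum_{j=1}^n\Big|\lambda_j-\frac{\tr A}{n}\Big|^2\ge q_A-\sqrt{\Delta_A\sum_{i=1}^m\binom{d_i+1}{3}} .
\end{equation}

{\rm(ii)} Let $\Phi$ be a symmetric gauge function on $\mathbb R^n$, with dual $\Phi^*$. The least $\kappa\ge0$ such that $\delta_X\le\kappa\,\Phi(\gamma(X))$ for all $X$ similar to $A$ is $\Phi^*(h)$. In particular, the coefficient of $\Delta_A$ in \eqref{low} cannot be reduced on any similarity class.

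{\rm(iii)} Equality holds in \eqref{low} if and only if $A$ is normal or is unitarily similar to $\lambda I+c(E_{d_1}\oplus\dots\oplus E_{d_m})$ for some $\lambda,c\in\mathbb C$.
\end{theorem}

\begin{theorem}\label{t4}
Let $1\le t<n$ and $r=n-t$, and suppose that $A$ has an eigenvalue of geometric multiplicity at least $t$. Then
\begin{equation}\label{lowt}
\sum_{j=1}^n\Big|\lambda_j-\frac{\tr A}{n}\Big|^2\ge q_A-\sqrt{\binom{n-t+2}{3}\Delta_A}.
\end{equation}
Moreover, $C_A$ has at most $r$ positive and at most $r$ negative eigenvalues, and with $\alpha_j=\max(\gamma_j,0)$ and $\beta_j=\max(-\gamma_{n+1-j},0)$,
\begin{equation}\label{exact}
\delta_A\le\sum_{j=1}^{r}\Big(\frac r2+1-j\Big)(\alpha_j+\beta_j).
\end{equation}
Conversely, every $n\times n$ Hermitian matrix of trace zero with at most $r$ positive and at most $r$ negative eigenvalues is the self-commutator of a nilpotent matrix of rank at most $r$ for which \eqref{exact} is an equality.
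\end{theorem}

\section{Proof of theorems}

We need four lemmas. The first is the known nilpotent case of \eqref{low}, and we use it only to identify the cases of equality.

\begin{lemma}[{see \cite{Ness,SV} and \cite[Proposition 2.8]{DL}}]\label{l1}
If $N$ is nilpotent with Jordan blocks of sizes $d_1,\dots,d_m$, then $\|N\|^4\le\Delta_N\sum_i\binom{d_i+1}{3}$. Equality holds if and only if $N$ is unitarily similar to a multiple of $E_{d_1}\oplus\dots\oplus E_{d_m}$.
\end{lemma}

\begin{lemma}\label{l2}
Let $d$ be a partition of $n$. If $N$ is nilpotent and $d(N)\prec d$, then $\|N\|^2\le\sum_jh_j(d)\gamma_j(N)$.
\end{lemma}

\begin{proof}
For any real $H=\diag(\eta_1,\dots,\eta_n)$ and any $N=(n_{ij})$,
\begin{equation}\label{weight}
\tr(HC_N)=\sum_{i,j}(\eta_i-\eta_j)|n_{ij}|^2 .
\end{equation}
Give the vectors in each Jordan chain of $N$ the weights in the string of the same length, so that $N$ raises the weight by one. Order the Jordan basis by decreasing weight and apply the Gram--Schmidt process. Put $\eta=h(d(N))$. In the resulting orthonormal basis $n_{ij}=0$ unless $\eta_i\ge\eta_j+1$. Hence
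$$\|N\|^2\le\tr(HC_N)\le\sum_j\eta_j\gamma_j(N).$$
By summation by parts, it remains to show that $\eta\prec h(d)$.

Let $f$ be convex, and let $F(k)$ be the sum of $f$ over the string of length $k$, with $F(0)=0$. Summing $2f(x)\le f(x+\frac12)+f(x-\frac12)$ over that string gives $2F(k)\le F(k+1)+F(k-1)$. So $F$ is convex, and $d(N)\prec d$ implies $\sum_iF(d_i(N))\le\sum_iF(d_i)$. This says that $\sum_jf(\eta_j)\le\sum_jf(h_j(d))$ for every convex $f$, which is the required majorization.
\end{proof}

The next lemma is standard, and we include its short proof.

\begin{lemma}\label{l3}
For each partition $d$ of $n$, the set $\{X:d(X)\prec d\}$ is closed.
\end{lemma}

\begin{proof}
We claim that $d_1(X)+\dots+d_k(X)$ is the largest dimension of an invariant subspace generated by $k$ vectors. That dimension is the maximum of $\rank(V,XV,\dots,X^{n-1}V)$ over all $n\times k$ matrices $V$. It is lower semicontinuous in $X$, so the claim gives the lemma.

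The spectral projections are polynomials in $X$, so it suffices to prove the claim for nilpotent $X$. The $k$ longest Jordan chains give a subspace of the stated dimension. If $W$ is generated by $k$ vectors, then $\dim(\ker X\cap W)=\dim(W/XW)\le k$. Therefore
$$\dim W=\sum_{j\ge1}\dim(\ker X\cap X^{j-1}W)\le\sum_{j\ge1}\min\big(k,\#\{i:d_i(X)\ge j\}\big)=\sum_{i\le k}d_i(X).\qedhere$$
\end{proof}

Let $\mathcal L_X$ be the linear map $Y\mapsto[Y,X]$, and let $\Pi_X$ be the orthogonal projection onto the orthogonal complement of its range. Since $\langle[Y,X],Z\rangle=\tr(Y[X,Z^*])$, this complement consists of the matrices that commute with $X^*$. Thus
\begin{equation}\label{ker}
\Pi_XV=0\iff \tr(VZ)=0\ \text{ for every $Z$ commuting with $X$}.
\end{equation}
Given positive integers $w_1,\dots,w_p$ with sum $n$, we put $D(z)=z_1I_{w_1}\oplus\dots\oplus z_pI_{w_p}$ for $z\in\mathbb C^p$. The following lemma is the main step.

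\begin{lemma}\label{l4}
Let $a,b\in\mathbb C^p$, and suppose that $z(s)=(1-s)a+sb$ has distinct coordinates for $0\le s<1$. Let $A$ be similar to $D(a)$, and put $L=\|D(b-a)\|$. Then there is an $L$-Lipschitz path $X(s)$, $0\le s\le1$, such that $X(0)=A$, $C_{X(s)}=C_A$ for all $s$, and $X(s)$ is similar to $D(z(s))$ for $s<1$. If $b=0$, then also
\begin{equation}\label{norms}
\delta_A\le\|X(1)\|^2\le\|A\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $0\le s<1$ and an invertible matrix $g$, set
$$X=gD(z(s))g^{-1},\qquad V=gD(b-a)g^{-1},\qquad Y=-\mathcal L_X^{+}V,$$
where $\mathcal L_X^+$ is the Moore--Penrose inverse. Then $[Y,X]=\Pi_XV-V$. The rank of $\mathcal L_X$ is the constant $n^2-\sum w_i^2$, so $Y$ is a smooth function of $(s,g)$. Solve $g'=Yg$, with $g(0)$ chosen so that $X(0)=A$. As long as the solution exists,
$$X'=V+[Y,X]=\Pi_XV .$$
Hence $X'$ commutes with $X^*$, and $(C_X)'=[X',X^*]+[X,X'^*]=0$.

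The matrix $V$ may be large, but we claim that $\|\Pi_XV\|\le L$. Write $g=UR$ with $U$ unitary and $R$ upper triangular, and put $V_0=UD(b-a)U^*$. A matrix commuting with $X$ has the form $Z=gZ_0g^{-1}$, where $Z_0=Z_1\oplus\dots\oplus Z_p$ is block diagonal. The $i$th diagonal block of $RZ_0R^{-1}$ is similar to $Z_i$, so
$$\tr(V_0Z)=\tr\big(D(b-a)RZ_0R^{-1}\big)=\sum_i(b_i-a_i)\tr Z_i=\tr(VZ).$$
By \eqref{ker}, $\Pi_XV=\Pi_XV_0$. Therefore $\|X'\|\le\|V_0\|=L$.

Suppose that the maximal interval of existence were $[0,s_0)$ with $s_0<1$. Consider the pairs $(s,X)$ such that $0\le s\le s_0$, $\|X-A\|\le L$ and $X$ is similar to $D(z(s))$. The last condition says that $\prod_i(X-z_i(s)I)=0$ and that $X$ has the characteristic polynomial of $D(z(s))$. So these pairs form a compact set, and it contains our path. On this set $\mathcal L_X^+$ is continuous, because the rank is constant, and so is
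$$V=\sum_i(b_i-a_i)\prod_{j\ne i}\frac{X-z_j(s)I}{z_i(s)-z_j(s)} .$$
Thus $Y$ is bounded on $[0,s_0)$. By Gronwall's inequality so are $g$ and $g^{-1}$, and the solution continues past $s_0$, a contradiction. The path therefore exists on $[0,1)$. Being Lipschitz, it extends to $s=1$.

If $b=0$, then $X=-(1-s)V$, and
$$\frac{d}{ds}\|X\|^2=2\re\langle\Pi_XV,X\rangle=-2(1-s)\|\Pi_XV\|^2 .$$
This lies between $-2(1-s)L^2$ and $0$. Since now $L^2=\sum_j|\lambda_j|^2$, integration gives \eqref{norms}.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t1}}]
By Schur's theorem we may assume that $A=D(a)+T$, where all $w_i=1$, $a=(\lambda_j)$ and $T$ is strictly upper triangular. Put $b=(\mu_j)$. Choose $(a^{l},b^{l})\to(a,b)$ such that
$$(a^l_i-a^l_j)\overline{(b^l_i-b^l_j)}\notin\mathbb R\qquad(i\ne j).$$
This is possible because only the zeros of finitely many nonzero real polynomials are excluded. Every point of the segment from $a^l$ to $b^l$ then has distinct coordinates, and $A_l=D(a^l)+T$ is similar to $D(a^l)$. The endpoint $B_l$ of the path in Lemma \ref{l4} has the characteristic polynomial of $D(b^l)$, and
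$$C_{B_l}=C_{A_l},\qquad\|A_l-B_l\|\le\|D(b^l-a^l)\|.$$
The sequence $B_l$ is bounded. Any of its limit points $B$ has eigenvalues $\mu_j$ and satisfies \eqref{move}.

For the last assertion we use larger blocks. Form a flag from the subspaces $\ker(A-\lambda I)^k$, $k=1,2,\dots$, for a first eigenvalue $\lambda$. Continue it by adding the corresponding subspaces for a second eigenvalue, and so on. In an orthonormal basis adapted to this flag, $A=D(a)+T$ with $T$ strictly block upper triangular. The $w_i$ are the nonzero numbers $\dim\ker(A-\lambda I)^k-\dim\ker(A-\lambda I)^{k-1}$, so
$$d_j(A)=\#\{i:w_i\ge j\}.$$
Hence $d(D(z))=d(A)$ whenever $z$ has distinct coordinates. By hypothesis the targets $\mu_j$ are constant on each block, so they define a vector $b\in\mathbb C^p$, and the preceding argument applies. Now $d(X(s))=d(A)$ for $s<1$ on each path. Lemma \ref{l3} gives $d(B_l)\prec d(A)$, and then $d(B)\prec d(A)$.
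\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t2}}]
First let $\tr A=0$. Repeat the last construction with $b^l=0$ and with $a^l\to a$ having distinct coordinates. Lemma \ref{l4} still applies. The limit $N$ is nilpotent, and \eqref{norms} gives $\delta_A\le\|N\|^2\le\|A\|^2=q_A$. The other assertions follow as before.

In general, take the matrix $N$ obtained for $A_0=A-\frac{\tr A}{n}I$. The shift does not change $C_A$, $d(A)$, $\delta_A$ or $q_A$. Since $\tr(A_0-N)=0$,
$$\|A-N\|^2=\|A_0-N\|^2+\frac{|\tr A|^2}{n}\le\sum_j|\lambda_j|^2 .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t3}}]
(i) Theorem \ref{t2} and Lemma \ref{l2} give $\delta_A\le\|N\|^2\le\sum_jh_j\gamma_j$. We have
$$\|h\|^2=\sum_jh_j^2=\sum_i\frac{d_i^3-d_i}{12}=\frac12\sum_i\binom{d_i+1}3,\qquad\sum_j\gamma_j^2=2\Delta_A,$$
so \eqref{low} follows from the Cauchy--Schwarz inequality.

(ii) By (i), the value $\Phi^*(h)$ is admissible. Let $\kappa$ be any admissible value. By homogeneity and continuity, $\delta_X\le\kappa\Phi(\gamma(X))$ holds on the closure $\mathcal S$ of the set of positive multiples of matrices similar to $A$.

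The matrix $A$ is similar to a direct sum of companion matrices of orders $d_1,\dots,d_m$. If $K$ is a companion matrix of order $k$, with its ones above the diagonal, and $G=\diag(\varepsilon,\dots,\varepsilon^k)$, then $\varepsilon GKG^{-1}$ tends to a nilpotent Jordan block as $\varepsilon\downarrow0$. Since $\mathcal S$ is closed and invariant under similarity, it contains every direct sum of weighted shifts of orders $d_1,\dots,d_m$ with nonnegative weights.

Choose $x$ with $\Phi(x)\le1$ and $\sum h_jx_j=\Phi^*(h)$. After averaging over the signed permutations that fix $h$, we have $x_j=\psi(h_j)$ for an odd function $\psi$. Since $\Phi$ ignores signs, we may assume that $\psi(u)\ge0$ for $u>0$. For a string of length $k$, the partial sums
$$\sigma_j=\sum_{i=1}^j\psi\Big(\frac{k+1}2-i\Big)$$
are then nonnegative, and $\sigma_0=\sigma_k=0$. The shift with $(j,j+1)$ entries $\sqrt{\sigma_j}$ has self-commutator $\diag(\sigma_j-\sigma_{j-1})$. Let $S\in\mathcal S$ be the direct sum of these shifts for $k=d_1,\dots,d_m$. Then $\gamma(S)$ is a rearrangement of $x$, and by \eqref{weight}
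$$\Phi^*(h)=\sum_jh_jx_j=\|S\|^2=\delta_S\le\kappa .$$

(iii) The listed matrices give equality, by Lemma \ref{l1}. Conversely, suppose that equality holds and $C_A\ne0$. Take a Schur form $A=D+T$ with $D$ diagonal, $T$ strictly upper triangular and equal eigenvalues adjacent. Partition it into one block for each distinct eigenvalue. A matrix $Z$ commuting with $A$ preserves the generalized eigenspaces. So $Z$ is block upper triangular, and $Z_{ii}$ commutes with the nilpotent matrix $T_{ii}$. Thus $\tr(TZ)=0$, and \eqref{ker} gives $\Pi_AA=\Pi_AD$.

On the set $\{X:d(X)=d\}$, the function $\delta_X-\|h\|\,\|C_X\|$ has a maximum at $A$. Put $H=\|h\|\,C_A/\|C_A\|$. The derivative of $\|h\|\,\|C_X\|$ at $A$ in the direction $W$ is $2\re\langle[H,A],W\rangle$. Differentiating along $e^{sY}Ae^{-sY}$, we obtain
$$\re\langle A-[H,A],[Y,A]\rangle=0\qquad\text{for all complex }Y.$$
As $\Pi_A[H,A]=0$, this means that $A-[H,A]=\Pi_AA=\Pi_AD$.

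The curve $A+sD$, $s>-1$, keeps both $\delta_X$ and the sizes of the Jordan blocks of each eigenvalue. Differentiating along it gives $\re\langle[H,A],D\rangle=0$. Hence
$$\|\Pi_AD\|^2=\re\langle A-[H,A],D\rangle=\|D\|^2 .$$
So $D=\Pi_AD$ commutes with $A^*$, and $A$ is block diagonal. In particular $C_T=C_A$, while $\|T\|^2=\delta_A$.

The numbers $d_i(T)$ are now the sizes of all the Jordan blocks of $A$. If $A$ had two distinct eigenvalues, then $\sum d_i(T)^3<\sum d_i^3$, and Lemma \ref{l1} would make \eqref{low} strict. Therefore $A=\lambda I+T$, and the equality case of Lemma \ref{l1} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t4}}]
The partition $d(A)$ has at least $t$ parts, so $d(A)\prec(r+1,1,\dots,1)$. By convexity $\sum_i\binom{d_i+1}3\le\binom{r+2}3$, and \eqref{lowt} follows from \eqref{low}.

Let $N$ be as in Theorem \ref{t2}. It has at least $t$ Jordan blocks, so $\rank N\le r$. Hence $C=C_A=NN^*-N^*N$ has at most $r$ eigenvalues of each sign. For $0\le k\le r+1$ put
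$$x_k=\sum_{j=1}^k\alpha_j-\sum_{j=r+2-k}^{r}\beta_j ,$$
where empty sums are zero. Since $\sum\alpha_j=\sum\beta_j$, we have $x_0=x_{r+1}=0$ and
\begin{equation}\label{sumx}
\sum_{k=1}^rx_k=\sum_{j=1}^r\big((r+1-j)\alpha_j-(j-1)\beta_j\big)=\sum_{j=1}^{r}\Big(\frac r2+1-j\Big)(\alpha_j+\beta_j).
\end{equation}
To prove \eqref{exact}, it is thus enough to show that $\|N\|^2\le\sum_{k=1}^rx_k$.

For this step we may add a zero direct summand to $N$. Then $C$ has an $r$-dimensional invariant subspace $F_r$ on which its eigenvalues are $-\beta_1,\dots,-\beta_r$. Let $R_r$ be an $r$-dimensional subspace containing the range of $N$. As $N$ is nilpotent, there is a complete flag $0=R_0\subset\dots\subset R_r$ with $NR_k\subset R_{k-1}$. Descending from $F_r$, choose $F_{k-1}\subset F_k$ of dimension $k-1$ with $NF_{k-1}\subset R_{k-1}$. This is possible because the map $F_k\to R_k/R_{k-1}$ induced by $N$ has rank at most one.

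Put $W_k=R_k+F_{k-1}$ for $1\le k\le r$. Let $W_0=0$, and let $W_{r+1}$ be the whole space. These subspaces increase, and $NW_k\subset W_{k-1}$. If $P_k$ is the orthogonal projection onto $W_k$, then \eqref{weight} with $H=P_1+\dots+P_r$ gives
$$\|N\|^2\le\sum_{k=1}^r\tr(P_kC).$$
The compression of $C$ to $F_{k-1}\subset F_r$ has trace at most $-\sum_{j=r+2-k}^r\beta_j$. The orthogonal complement of $F_{k-1}$ in $W_k$ has dimension at most $k$, so the compression to it has trace at most $\alpha_1+\dots+\alpha_k$. Thus $\tr(P_kC)\le x_k$, and \eqref{exact} follows.

For the converse, let $C$ be given, and define $\alpha_j,\beta_j,x_k$ from its eigenvalues. For $1\le k\le r+1$ put $b_k=\beta_{r+2-k}$. Then
\begin{equation}\label{room}
x_k-\alpha_k=x_{k-1}-b_k=\sum_{j=1}^{k-1}\alpha_j-\sum_{j=r+2-k}^r\beta_j\ge0 ,
\end{equation}
because the first sum is at least, and the second at most, $\frac{k-1}r\sum_{j=1}^r\alpha_j$.

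Fix an orthonormal eigenbasis of $C$. Let $M_k$ be spanned by the basis vector for $\alpha_k$, if $\alpha_k>0$, and the basis vector for $-b_k$, if $b_k>0$. If $\alpha_k=b_k=0$, let $M_k$ be spanned by an unused basis vector in $\ker C$. This last case occurs for $\max(0,r+1-\rank C)$ values of $k$, so there are enough such vectors. The spaces $M_1,\dots,M_{r+1}$ are mutually orthogonal, and their sum contains the range of $C$.

There are $u_k,v_k\in M_k$ such that
$$\|u_k\|^2=x_k,\qquad\|v_k\|^2=x_{k-1},\qquad u_ku_k^*-v_kv_k^*=C|_{M_k}.$$
Indeed, the traces agree by \eqref{room}, and this suffices if $\dim M_k=1$. If $\dim M_k=2$, then \eqref{room} allows us to choose the angle $\theta$ between $u_k$ and $v_k$ so that $x_kx_{k-1}\sin^2\theta=\alpha_kb_k$. The determinants then agree as well, and a unitary transformation of $M_k$ makes the two matrices equal.

Now set
$$N=\sum_{k=1}^rx_k^{-1/2}u_kv_{k+1}^*,$$
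omitting the terms with $x_k=0$. This matrix is nilpotent of rank at most $r$. Since $v_1=u_{r+1}=0$, we have $NN^*=\sum_{k=1}^{r+1}u_ku_k^*$ and $N^*N=\sum_{k=1}^{r+1}v_kv_k^*$. Hence $C_N=C$ and $\delta_N=\|N\|^2=\sum_{k=1}^rx_k$. By \eqref{sumx}, this is equality in \eqref{exact}.
\end{proof}

\begin{remark}
The bound \eqref{move} cannot be improved in general. If $A$ is normal then so is $B$, and for the best matching of the two spectra the Hoffman--Wielandt theorem \cite{HW} gives the reverse inequality.

The path in Lemma \ref{l4} is an instance of symplectic parallel transport, with $C_X$ as the moment map. Its use for families of similarity classes and the conservation of moment maps along it are known ideas; see \cite{SS,HK}. The contribution of the lemma is the speed bound, which is independent of the eigenvalue gaps and of the conditioning of the eigenvectors, together with \eqref{norms}. The degeneration of a similarity class to a nilpotent one in Theorem \ref{t3}(ii) is classical \cite{BK}, and weights as in \eqref{weight} go back to \cite{Hen,Ness}.
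\end{remark}

\begin{remark}
Henrici \cite{Hen} proved that
\begin{equation}\label{hen}
\delta_A\le\sqrt{\frac{n^3-n}{12}}\,\|C_A\|=\sqrt{\binom{n+1}3\Delta_A};
\end{equation}
see \cite{EP,KVW} for related inequalities and \cite{Lee} for bounds that use other data. The estimate \eqref{low} coincides with \eqref{hen} when all geometric multiplicities are one, and it is strictly sharper for every other nonnormal matrix. For example, if $A=\left(\begin{smallmatrix}I_k&I_k\\0&-I_k\end{smallmatrix}\right)$, then $q_A=3k$ and $\Delta_A=5k$. Here \eqref{low} gives $\sum|\lambda_j|^2\ge(3-\sqrt5)k$, while the bound from \eqref{hen} is negative for $k\ge2$. For the spectral norm and the trace norm of $C_A$, the best constants given by Theorem \ref{t3}(ii) are $\sum_i\lfloor d_i^2/4\rfloor$ and $(d_1-1)/2$.

The closest earlier results known to us are Lemma \ref{l1} and its extension by Dai and Li \cite[Proposition 2.15]{DL}. They proved that
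$$\|A\|^4-|\tr A^2|^2\le\Delta_A\sum_i\binom{d_i+1}3$$
when $A$ is similar to a multiple of $\diag(h(d))$ and all $d_i$ have the same parity. On those special classes their inequality is stronger than \eqref{low}. It does not hold for general matrices, as $E_2\oplus\diag(s,-s)$ shows for large $s$, whereas Theorem \ref{t3} covers every similarity class.

The right side of \eqref{exact} is the exact maximum of $\delta_A$ for given $C_A$ and $t$; we do not claim that it is attained for every value of $q_A$. Its negative coefficients matter. If $C_A$ has the eigenvalues $1$ and $-1$, each $r$ times, then \eqref{exact} gives $\delta_A\le r$, while \eqref{lowt} gives a bound of order $r^2$.

Finally, the upper bound in \cite{Chen} remains true for algebraic multiplicity, since its proof uses the rank only to count nonzero eigenvalues. The lower bounds given here require geometric multiplicity: $E_n$ has a single eigenvalue of algebraic multiplicity $n$, yet it gives equality in \eqref{hen}.
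\end{remark}

\end{document}
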